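# Vector equilibrium problems with four criteria can have solution sets unattainable in strictly quasiconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vector equilibrium problems on compact convex sets whose bifunction is continuous, zero on the diagonal, strictly cone-concave in the first variable and cone-convex in the second. Fix a closed, convex, pointed ordering cone with nonempty interior. We prove that the weakly efficient solution sets of these problems are all homeomorphic to Pareto sets of compact families of continuous strictly quasiconvex functions if and only if the objective space has dimension at most three. With four criteria and decision space $\ell^2$, a solution set can be three-dimensional and contain no $3$-cell, whereas every such Pareto set of dimension at least $n$ contains an $n$-cell. The construction combines a converse of scalarization with the Bing–Armentrout decomposition of $\mathbb R^3$ into points and segments.

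*Keywords:* Vector equilibrium problem, efficient solution set, Pareto set, scalarization, convex decomposition.

*2020 MSC:* 49J40, 90C29, 54B15, 57N60.

## 1. Introduction

Vector equilibrium problems extend the model of Blum and Oettli [6] to several criteria, and they include vector optimization as the case $F(x,y)=\varphi(y)-\varphi(x)$. Much of their qualitative theory shows that properties of convex optimization survive when there is no objective $\varphi$. Connectedness of solution sets under monotonicity is one example [14]. Lu, Han and Huang [19] assumed instead that $F$ is strictly concave in $x$, and derived a density theorem and semicontinuity of the solution mappings from properties of the scalarized solution mapping. For optimization, finer topological information is available: efficient sets are contractible under convexity or quasiconvexity assumptions [3, 20], and they are simplices for smooth strongly convex problems satisfying a rank condition [15].

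These results leave a basic question unanswered. Do the solution sets of equilibrium problems resemble Pareto sets because, as topological spaces, they *are* Pareto sets?

We answer this question for the single-valued problems of [19] that vanish on the diagonal and are convex in $y$. The answer is affirmative when the objective space has dimension at most three, and negative in every higher dimension. Here a Pareto set may come from any compact family of continuous strictly quasiconvex criteria on a compact convex set, with no bound on the number of criteria or variables. Our counterexample has four criteria and lies in $\ell^2$. None of its nonempty open subsets is homeomorphic to an open subset of such a Pareto set. To our knowledge, no topological difference between the two classes was known.

Section 2 fixes the notation and states the topological results that we use. Section 3 characterizes the solution sets, for Banach objective spaces, as the images of the weight set under continuous maps with convex fibers. Section 4 shows that Pareto sets contain cells of every finite dimension up to their own, and settles the case of at most three criteria. Section 5 constructs the counterexample and draws a consequence for parametric problems.

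## 2. Preliminaries

Let $X$ and $Y\ne\{0\}$ be real normed spaces, and let $C\subseteq Y$ be a closed, convex, pointed cone with $\operatorname{int}C\neq\emptyset$. Fix $e\in\operatorname{int}C$ and put
$$B^*=\{f\in Y^*: f(e)=1,\ f(c)\ge0\ \ \forall c\in C\}.$$
This *weight set* is convex, norm bounded and weak* compact, and it always carries the weak* topology. A vector $y$ lies in $\operatorname{int}C$ exactly when $f(y)>0$ for all $f\in B^*$.

For a nonempty compact convex set $K\subseteq X$ and a mapping $F:K\times K\to Y$, the weakly efficient solutions, efficient solutions and $f$-solutions form the sets
$$W(F,K)=\{x\in K:F(x,y)\notin-\operatorname{int}C\ \ \forall y\in K\},$$
$$E(F,K)=\{x\in K:F(x,y)\notin-C\setminus\{0\}\ \ \forall y\in K\},$$
$$Q(f)=\{x\in K:f(F(x,y))\ge0\ \ \forall y\in K\}.$$

A mapping $\varphi:K\to Y$ is *$C$-convex* if $t\varphi(x)+(1-t)\varphi(y)-\varphi(tx+(1-t)y)\in C$ for $x\ne y$ and $0<t<1$. It is *strictly $C$-convex* if these vectors lie in $\operatorname{int}C$, and *strictly $C$-concave* if $-\varphi$ is strictly $C$-convex.

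**Definition 2.1.** The problem $(F,K)$ is called *admissible* if

(i) $F$ is continuous and $F(x,x)=0$ for all $x\in K$;

(ii) $F(\cdot,y)$ is strictly $C$-concave for each $y\in K$;

(iii) $F(x,\cdot)$ is $C$-convex for each $x\in K$.

A function $g:K\to\mathbb R$ is *strictly quasiconvex* if $g(tx+(1-t)y)<\max\{g(x),g(y)\}$ for $x\neq y$ and $0<t<1$.

**Definition 2.2.** Let $K$ be a nonempty compact convex subset of a normed space. Let $\mathcal G$ be a nonempty family of continuous strictly quasiconvex functions on $K$ that is compact in the uniform norm. We call
$$P(\mathcal G)=\Big\{x\in K:\max_{g\in\mathcal G}\,\big(g(y)-g(x)\big)\ge0\ \ \forall y\in K\Big\}$$
a *Pareto set*.

This set is compact. Testing the midpoint of $x$ and $y$ gives
$$x\in P(\mathcal G),\quad g(y)\le g(x)\ \ \forall g\in\mathcal G\quad\Longrightarrow\quad y=x, \tag{2.1}$$
so efficiency and weak efficiency agree here.

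**Example 2.3.** If $\varphi$ is continuous and strictly $C$-convex, then $F(x,y)=\varphi(y)-\varphi(x)$ defines an admissible problem, and $W(F,K)=P(\{f\circ\varphi:f\in B^*\})$.

An *$n$-cell* is a space homeomorphic to $[0,1]^n$. The dimension of a topological space is its covering dimension.

**Lemma 2.4** ([11]). *(i) A separable metric space that is a countable union of compact sets of dimension at most $n$ has dimension at most $n$.*

*(ii) Let $A$ be a compact metric space. Suppose that for every $\varepsilon>0$ there is a continuous map, with fibers of diameter at most $\varepsilon$, from $A$ into a separable metric space of dimension at most $n$. Then $\dim A\le n$.*

A set is *saturated* for a partition if it is a union of elements. A partition into compact sets is *upper semicontinuous* if every neighborhood of an element contains a saturated open neighborhood of it.

By a *convex decomposition* of $\mathbb R^n$ we mean a partition $\mathcal D$ into compact convex sets whose equivalence relation is closed and whose nonsingleton elements all lie in one bounded set. Such a partition is upper semicontinuous. The quotient $\mathbb R^n/\mathcal D$ is locally compact, separable and metrizable, and the projection is closed and proper. We write $H_c^*$ for integral Čech cohomology with compact supports.

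**Lemma 2.5** (Vietoris–Begle; see [7]). *Let $\pi$ be the projection of a convex decomposition, and let $A$ be an open or closed subset of the quotient. Then $H_c^k(A)\cong H_c^k(\pi^{-1}(A))$ for all $k$. These groups vanish for $k>\dim A$.*

**Lemma 2.6** (Moore [21]). *The quotient of the sphere $S^2$ by an upper semicontinuous partition into continua with nonempty connected complements is homeomorphic to $S^2$.*

**Lemma 2.7** (Armentrout [2], Siebenmann [22]). *Let $\pi:U\to N$ be the projection of an upper semicontinuous partition of an open set $U\subseteq\mathbb R^3$ into compact convex sets. Assume that $N$ is a $3$-manifold without boundary, with a compatible metric $d$. Then for every continuous $\varepsilon:N\to(0,\infty)$ there is a homeomorphism $h:U\to N$ such that $d(h(x),\pi(x))<\varepsilon(\pi(x))$ for all $x\in U$.*

The next example originates with Bing [4].

**Lemma 2.8** (Armentrout [1]; see also Eaton [10]). *There is an upper semicontinuous partition of $\mathbb R^3$ into points and straight line segments whose quotient is not homeomorphic to $\mathbb R^3$.*

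A *string of beads* is the union of a plane segment and at most countably many closed round disks whose diameters are nonoverlapping subsegments of it.

**Lemma 2.9** ([18, 24]). *Let $Z\subseteq S^2$ be a locally connected continuum with nonempty connected complement. There are continua $Z_0\subseteq Z_1\subseteq\cdots\subseteq Z$ and retractions $r_k:Z\to Z_k$, converging uniformly to the identity, such that*

*(i) $Z_0$ is a point, and $Z_k=Z_{k-1}\cup A_k$ with $Z_{k-1}\cap A_k=\{p_k\}$;*

*(ii) $A_k$ is a point or is homeomorphic to a string of beads;*

*(iii) $r_{k-1}$ is $r_k$ followed by the retraction $Z_k\to Z_{k-1}$ that sends $A_k$ to $p_k$.*

This is the cyclic chain approximation theorem [24, Chapter IV], combined with the fact that the true cyclic elements of such a continuum are closed disks [18, §61].

## 3. Characterization of solution sets

This section shows that continuity and convexity of fibers are the only topological restrictions on the scalarized solution mapping. The necessity part follows the arguments of [19].

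**Lemma 3.1.** *Let $(F,K)$ be admissible. Then $Q(f)$ consists of one point $q(f)$ for each $f\in B^*$. The map $q$ is continuous, has convex fibers, and satisfies $q(B^*)=W(F,K)$.*

*Proof.* Ky Fan's inequality [12] gives $Q(f)\ne\emptyset$. If $x\neq x'$ belong to $Q(f)$, their midpoint $\bar x$ satisfies
$$0=f(F(\bar x,\bar x))>\tfrac12f(F(x,\bar x))+\tfrac12f(F(x',\bar x))\ge0,$$
which is impossible.

Since $B^*$ is bounded, $(f,x)\mapsto f(F(x,y))$ is jointly continuous. Thus $q$ has closed graph, and it is continuous because $K$ is compact. Its fibers are defined by inequalities linear in $f$, so they are convex.

The inclusion $q(B^*)\subseteq W(F,K)$ is clear. If $x\in W(F,K)$, the convex set $F(x,K)+C$ misses $-\operatorname{int}C$. Separating these sets and normalizing gives $f\in B^*$ with $x\in Q(f)$. □

For a nonempty compact metric space $Z$, let $\mathcal M(Z)$ be the set of Borel probability measures with the weak* topology, and let $\delta_z$ be the Dirac measure at $z$. If $(v_k)$ is dense in the unit ball of the space $\mathcal C(Z)$ of continuous real functions, then $\mu\mapsto(2^{-k}\int v_k\,d\mu)_k$ is an affine embedding. We therefore regard $\mathcal M(Z)$ as a compact convex subset of $\ell^2$.

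The following lemma is a variant of Hervé's construction of strictly convex functions [16].

**Lemma 3.2.** *Let $\psi_0:\mathcal M(Z)\to\mathbb R$ be continuous and convex, zero at Dirac measures and negative elsewhere. Then there is a continuous strictly convex function $\psi$ with $\psi_0\le\psi\le0$.*

*Proof.* For nonpositive $u\in\mathcal C(Z)$ put $\psi_u(\nu)=\max\{\psi_0(\nu),\int u\,d\nu\}$. Choose a dense sequence $(u_k)$ of such functions and set $\psi=\sum_{k\ge1}2^{-k}\psi_{u_k}$. This function is continuous and convex, and $\psi_0\le\psi\le0$.

Let $\nu_0\ne\nu_1$ have midpoint $\nu$. Then $\nu$ is not a Dirac measure, so $\psi_0(\nu)<0$. Choose $v\in\mathcal C(Z)$ with $\int v\,d\nu=0$ and $\int v\,d\nu_1=1$. For a suitable small $t$, the function $u=\psi_0(\nu)+tv$ is nonpositive and satisfies $\int u\,d\nu_1\ne\psi_0(\nu_1)$. Hence
$$\psi_u(\nu_0)+\psi_u(\nu_1)>\frac12\sum_{i=0}^1\Big(\psi_0(\nu_i)+\int u\,d\nu_i\Big)\ge2\psi_0(\nu)=2\psi_u(\nu).$$
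The strict inequality between the outer terms persists for $u_k$ close to $u$. Thus $\psi$ is affine on no nondegenerate segment, and so it is strictly convex. □

**Theorem 3.3.** *Assume that*

*(i) $Y$ is a Banach space and $(Z,d)$ is a compact metric space;*

*(ii) $q:B^*\to Z$ is a continuous surjection with convex fibers.*

*Then there is an admissible problem $(F,K)$ with $K=\mathcal M(Z)\subseteq\ell^2$ and $F(\mu,\nu)=-F(\nu,\mu)$ such that*
$$Q(f)=\{\delta_{q(f)}\}\quad\forall f\in B^*,\qquad E(F,K)=W(F,K)=\{\delta_z:z\in Z\}.$$
*Consequently, for Banach $Y$, a compact metric space is homeomorphic to the weakly efficient solution set of an admissible problem if and only if it is the image of $B^*$ under a continuous map with convex fibers.*

*Proof.* For $z\ne z'$, the fibers $q^{-1}(z)$ and $q^{-1}(z')$ are disjoint weak* compact convex sets. Separate them strictly by an element of $Y$, subtract a multiple of $e$, and rescale. This gives $y\in Y$ with $\|y\|\le1$ and
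$$f(y)>0\quad\forall f\in q^{-1}(z),\qquad f(y)<0\quad\forall f\in q^{-1}(z'). \tag{3.1}$$
For a fixed pair $(z,z')$, condition (3.1) is convex in $y$. For a fixed $y$, it holds exactly on the open set
$$\big(Z\setminus q(\{f:f(y)\le0\})\big)\times\big(Z\setminus q(\{f:f(y)\ge0\})\big).$$
A partition of unity therefore yields a continuous map $\eta$ from $\{(z,z'):z\ne z'\}$ to the unit ball of $Y$ such that $\eta(z,z')$ satisfies (3.1). Define
$$\Phi(z,z')=d(z,z')\big(\eta(z,z')-\eta(z',z)\big),\qquad\Phi(z,z)=0.$$
Then $\Phi$ is continuous and skew-symmetric, and
$$f\big(\Phi(q(f),z')\big)>0\qquad\text{whenever }z'\ne q(f). \tag{3.2}$$

Put $G(\mu,\nu)=\iint\Phi(z,z')\,d\mu(z)\,d\nu(z')$. This map is skew-symmetric and affine in each variable. It is norm continuous, because $\Phi$ is a uniform limit of finite sums of maps $u(z)v(z')y$ with $u,v\in\mathcal C(Z)$ and $y\in Y$. Hence
$$\psi_0(\nu)=\max_{f\in B^*}\big[-f\big(G(\delta_{q(f)},\nu)\big)\big]$$
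is continuous and convex. By (3.2), every bracket is nonpositive, and every bracket is negative if $\nu$ is not a Dirac measure. If $\nu=\delta_z$, the bracket vanishes for $f\in q^{-1}(z)$. So Lemma 3.2 applies and provides a function $\psi$, which vanishes at Dirac measures. Set
$$F(\mu,\nu)=G(\mu,\nu)+\big(\psi(\nu)-\psi(\mu)\big)e.$$

This bifunction is skew-symmetric, and the problem is admissible. For all $f\in B^*$ and $\nu\in K$,
$$f\big(F(\delta_{q(f)},\nu)\big)\ge-\psi_0(\nu)+\psi(\nu)\ge0.$$
Lemma 3.1 now gives the stated formulas for $Q(f)$ and $W(F,K)$.

Finally, $F(\mu,\cdot)$ is strictly $C$-convex. If $F(\mu,\nu)\in-C\setminus\{0\}$, then $\nu\ne\mu$ and $F(\mu,\frac{\mu+\nu}2)\in-\operatorname{int}C$. Hence $E(F,K)=W(F,K)$. □

**Remark 3.4.** Skew-symmetric bilinear forms on measures are familiar from Fishburn's utility theory [13]. The form $G$ alone already has the solution sets $Q(f)$ and $W(F,K)$ above, by (3.2) and the separation argument of Lemma 3.1. So does $F'(\mu,\nu)=F(\mu,\frac{\mu+\nu}2)$, which satisfies $F'(\mu,\nu)+F'(\nu,\mu)\in-\operatorname{int}C$ for $\mu\neq\nu$. Thus the same spaces occur as weakly efficient solution sets of monotone biaffine problems and of strictly monotone problems.

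**Proposition 3.5.** *Let $(F,K)$ be admissible and $W=W(F,K)$.*

*(i) If $\dim Y=m<\infty$, then $\dim W\le m-1$.*

*(ii) For arbitrary $Y$, if $\dim W\ge2$, then $W$ contains a $2$-cell.*

*Proof.* Let $q$ be as in Lemma 3.1, and let $\varepsilon>0$. We first construct an approximate selection of $q^{-1}$ in the manner of Cellina [9].

For $z\in W$ choose an open convex neighborhood $U_z$ of $q^{-1}(z)$ in $B^*$ with $\operatorname{diam}q(U_z)<\varepsilon$. The sets $V_z=W\setminus q(B^*\setminus U_z)$ form an open cover of $W$. Let $\lambda$ be a Lebesgue number for it. Take a partition of unity $(p_i)$ subordinate to a finite cover of $W$ by balls of radius $\lambda/3$ with centers $x_i\in W$. Choose $f_i\in q^{-1}(x_i)$ and put $s(x)=\sum_ip_i(x)f_i$.

The point $x$ and all $x_i$ with $p_i(x)>0$ lie in one $V_z$. Hence $s(x)\in U_z$ and $x\in q(U_z)$, so
$$\|q(s(x))-x\|<\varepsilon\qquad\forall x\in W.$$
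Both $s$ and $q\circ s$ therefore have fibers of diameter at most $2\varepsilon$. Applying Lemma 2.4(ii) to $s$ proves (i).

Suppose that $W$ contains no $2$-cell, and let $\Pi\subseteq B^*$ be a two-dimensional convex polygon. Regard $\Pi$ as a subset of $S^2$, and extend the partition into fibers of $q|_\Pi$ by singletons. Lemma 2.6 embeds $q(\Pi)$ in $S^2$. If a fiber of $q|_\Pi$ missed $\partial\Pi$, the image would have interior points and would contain a $2$-cell. Thus $q(\Pi)=q(\partial\Pi)$.

Apply this to plane sections of the faces of the polytope $A=\operatorname{conv}\{f_i\}$. By descending induction on the dimension of faces, $q(A)$ is the image of the $1$-skeleton of $A$. Each edge is mapped onto an arc or a point, because the fibers are convex. So $\dim q(A)\le1$, and Lemma 2.4(ii), applied to $q\circ s$, gives $\dim W\le1$. □

## 4. Pareto sets

Here we show that, for Pareto sets, Proposition 3.5(ii) holds in every dimension. The argument adapts Kleiner's treatment of barycentric simplices in spaces of curvature bounded above [17]. We then prove that problems with at most three criteria yield only Pareto sets, up to homeomorphism.

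Let $K$ and $\mathcal G$ be as in Definition 2.2. For a nonempty finite set $I\subseteq\mathcal G$ we have $P(I)\subseteq P(\mathcal G)$. Put
$$M_I=P(I)\setminus\bigcup_{\emptyset\ne J\subsetneq I}P(J).$$
For $a\in\mathbb R^I$, the function $y\mapsto\max_{g\in I}(g(y)-a_g)$ is continuous and strictly quasiconvex, so it has a unique minimizer $\theta_I(a)$ on $K$. By compactness, $\theta_I$ is continuous. It is unchanged when the same constant is added to all coordinates of $a$.

**Lemma 4.1.** *The map $\theta_I$ takes values in $P(I)$, and $M_I$ is homeomorphic to an open, possibly empty, subset of $\mathbb R^{|I|-1}$.*

*Proof.* Let $x=\theta_I(a)$, and let $J$ be the set of $g\in I$ for which $g(x)-a_g$ is largest. Suppose that some $y$ has $g(y)<g(x)$ for all $g\in J$. By strict quasiconvexity and continuity, a short step from $x$ toward $y$ lowers the maximum over $I$, which is impossible. Hence $x\in P(J)\subseteq P(I)$. In particular, $x\in M_I$ forces $J=I$.

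Let $H=\{a\in\mathbb R^I:\sum_ga_g=0\}$, and let $\gamma(x)$ be the orthogonal projection of $(g(x))_{g\in I}$ onto $H$. The definition of $P(I)$ gives $\theta_I(\gamma(x))=x$ for $x\in P(I)$. Since $M_I$ is open in $P(I)$, the set $U=H\cap\theta_I^{-1}(M_I)$ is open in $H$. For $a\in U$ we have $J=I$, which means $\gamma(\theta_I(a))=a$. Thus $\theta_I:U\to M_I$ is a homeomorphism. □

**Theorem 4.2.** *Let $V$ be a relatively open subset of a Pareto set, and let $n\geq1$. If $\dim V\ge n$, then $V$ contains an $n$-cell.*

*Proof.* Suppose that $V\subseteq P(\mathcal G)$ contains no $n$-cell. By Lemma 4.1, $M_J\cap V$ is empty when $|J|>n$. For $|J|\le n$, it is a countable union of compact sets of dimension at most $n-1$. Since $P(I)=\bigcup_{\emptyset\neq J\subseteq I}M_J$, Lemma 2.4(i) gives
$$\dim\big(P(I)\cap V\big)\le n-1\qquad\text{for every nonempty finite }I\subseteq\mathcal G. \tag{4.1}$$

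Choose nonempty finite sets $I_1\subseteq I_2\subseteq\cdots$ whose union is dense in $\mathcal G$. Define continuous maps
$$\rho_k:P(\mathcal G)\to P(I_k),\qquad\rho_k(x)=\theta_{I_k}\big((g(x))_{g\in I_k}\big).$$
Comparing the minimizer with $y=x$ shows that $g(\rho_k(x))\le g(x)$ for $g\in I_k$. Suppose that, along a subsequence, $x_k\to x$ and $\rho_k(x_k)\to y$. Then $g(y)\le g(x)$ for all $g\in\mathcal G$, so $y=x$ by (2.1). By compactness, $\rho_k$ converges uniformly to the identity.

Let $A\subseteq V$ be compact. For large $k$, the map $\rho_k$ sends $A$ into $P(I_k)\cap V$, and the diameters of its fibers tend uniformly to zero. By (4.1) and Lemma 2.4(ii), $\dim A\le n-1$. Since $V$ is a countable union of compact sets, $\dim V\le n-1$, a contradiction. □

**Lemma 4.3.** *Every nonempty compact CAT(0) space $(Z,d)$ is homeomorphic to a Pareto set of strictly convex functions.*

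*Proof.* For $\mu\in\mathcal M(Z)$, the function $g_\mu(z)=\int d(z,w)^2\,d\mu(w)$ has a unique minimizer $b(\mu)$, and $b(\delta_z)=z$; see [23]. Therefore
$$\psi_0(\nu)=\max_{\mu\in\mathcal M(Z)}\Big(\min_Zg_\mu-\int g_\mu\,d\nu\Big)$$
satisfies the assumptions of Lemma 3.2. With the resulting $\psi$, put $h_\mu(\nu)=\int g_\mu\,d\nu+\psi(\nu)$. These functions form a compact convex family $\mathcal G$ of continuous strictly convex functions on $\mathcal M(Z)$. Since
$$h_\mu(\nu)\ge\min_Zg_\mu=h_\mu(\delta_{b(\mu)}),$$
the unique minimizer of $h_\mu$ is $\delta_{b(\mu)}$. By the minimax theorem, $\nu\in P(\mathcal G)$ exactly when $\nu$ minimizes some $h_\mu$. Hence $P(\mathcal G)=\{\delta_z:z\in Z\}$. □

**Theorem 4.4.** *Assume that $\dim Y\le3$ and that $(F,K)$ is admissible. Then $W(F,K)$ is homeomorphic to a Pareto set of strictly convex functions, possibly infinitely many.*

*Proof.* The set $B^*$ lies in a plane. Regard it as a subset of $S^2$, and extend the partition into fibers of $q$ by singletons. By Lemmas 2.6 and 3.1, $W(F,K)$ is homeomorphic to a locally connected continuum $Z\subseteq S^2$ whose complement is homeomorphic to $S^2\setminus B^*$. Take $Z_k$, $A_k$ and $r_k$ from Lemma 2.9.

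We use two standard facts from [8, Chapters II.3 and II.11]. Gluing two CAT(0) spaces at a point gives a CAT(0) space. A complete metric space containing a dense increasing union of CAT(0) subspaces is CAT(0).

A string of beads is compact in its path metric, since only finitely many of its disks exceed any given diameter. The path metric therefore induces the usual topology, and it is CAT(0) by the two facts. After rescaling, each $A_k$ has a compatible CAT(0) metric of diameter at most $2^{-k}$. Successive gluing gives CAT(0) metrics $d_k$ on $Z_k$, each extending the previous one. By Lemma 2.9(iii),
$$0\le d_k(r_kx,r_ky)-d_{k-1}(r_{k-1}x,r_{k-1}y)\le2^{-k}\qquad\forall x,y\in Z.$$

Thus $d(x,y)=\lim_kd_k(r_kx,r_ky)$ is a continuous pseudometric extending every $d_k$. It is a metric because the maps $r_k$ separate points, and it induces the topology of $Z$ because $Z$ is compact. The union of the $Z_k$ is dense, so $(Z,d)$ is CAT(0). Now apply Lemma 4.3. □

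## 5. Wild solution sets

We now construct a three-dimensional solution set without $3$-cells by placing copies of the singular part of the example in Lemma 2.8 densely in the weight set. Making singularities dense in order to exclude cells is an idea that goes back to Bing and Borsuk [5]. Here every element of the decomposition must remain convex.

Call a point *Euclidean* if it has an open neighborhood homeomorphic to $\mathbb R^3$. Let $\mathcal D$ be a convex decomposition of $\mathbb R^3$ with projection $\pi$, and let $S$ be a nonempty compact saturated set. Denote by $\mathcal D_S$ the convex decomposition consisting of the elements of $\mathcal D$ inside $S$ and the singletons outside $S$, and by $\pi_S$ its projection.

**Lemma 5.1.** *Let $x\in S$.*

*(i) If $\pi(x)$ is Euclidean, then $\pi_S(x)$ is Euclidean.*

*(ii) The converse holds if every point of $\pi(\mathbb R^3\setminus S)$ is Euclidean.*

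*Proof.* Put $T=\pi(S)$, and define $p:\mathbb R^3/\mathcal D_S\to\mathbb R^3/\mathcal D$ by $p\circ\pi_S=\pi$. This map is proper, and its fibers over $T$ are singletons. Over the complement of $T$ it can be identified with $\pi|_{\mathbb R^3\setminus S}$. Fix a compatible metric $d$ on $\mathbb R^3/\mathcal D$.

Let $O\subseteq\mathbb R^3/\mathcal D$ be an open set such that $N=O\setminus T$ consists of Euclidean points. Lemma 2.7 gives a homeomorphism $h:p^{-1}(N)\to N$ with
$$d(h(w),p(w))<\tfrac12\,d(p(w),T).$$
Extend it to a bijection $p^{-1}(O)\to O$ by setting $h=p$ over $O\cap T$. For $z\in O\cap T$ and $w\in p^{-1}(O)$,
$$\tfrac12\,d(p(w),z)\le d(h(w),z)\le\tfrac32\,d(p(w),z).$$
Hence $h(w_k)\to z$ if and only if $p(w_k)\to z$. By properness, this holds if and only if $w_k$ tends to the single point of $p^{-1}(z)$. So $h:p^{-1}(O)\to O$ is a homeomorphism.

For (i), take for $O$ an open neighborhood of $\pi(x)$ homeomorphic to $\mathbb R^3$. For (ii), take the whole quotient. In both cases $h(\pi_S(x))=\pi(x)$. □

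**Lemma 5.2.** *There are a convex decomposition $\mathcal D^0$ of $\mathbb R^3$ and a nonempty compact saturated set $S^0$, containing all its nonsingleton elements, such that no point of the image of $S^0$ is Euclidean.*

*Proof.* Start from the partition in Lemma 2.8. By Lemma 2.7, its quotient is not a $3$-manifold, so some element $D$ projects to a non-Euclidean point. Choose a closed ball $A$ containing $D$ in its interior. The nonempty intersections of the elements with $A$, together with the singletons outside $A$, form a convex decomposition $\mathcal D$. A saturated open neighborhood of $D$ inside $A$ is unaffected by this change. Thus $D$ still projects to a non-Euclidean point.

Let $S^0$ be the preimage of the set of non-Euclidean points of $\mathbb R^3/\mathcal D$. It is nonempty, closed, saturated and contained in $A$. By Lemma 5.1(ii), $\mathcal D^0=\mathcal D_{S^0}$ has the required property. □

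**Lemma 5.3.** *Let $B\subseteq\mathbb R^3$ be a compact convex set with nonempty interior. There is a continuous map with convex fibers from $B$ onto a compact metric space $Z$ such that*

*(i) every nonempty open subset of $Z$ has dimension at least $3$;*

*(ii) $Z$ contains no $3$-cell.*

*Proof.* Enumerate as $O_1,O_2,\dots$ the open balls in $B$ with rational centers and radii. Define pairwise disjoint compact sets $S_k$ recursively. If $O_k$ meets $S_1\cup\dots\cup S_{k-1}$, put $S_k=\emptyset$. Otherwise, let $S_k\subseteq O_k$ be a translated and rescaled copy of $S^0$ of diameter less than $1/k$. Then $\bigcup_kS_k$ is a dense subset of $\operatorname{int}B$.

Partition each nonempty $S_k$ by the corresponding copy of $\mathcal D^0$, and partition the rest of $\mathbb R^3$ into singletons. The resulting equivalence relation is closed. Indeed, a sequence of related pairs either has infinitely many terms in one $S_k\times S_k$, where the relation is closed, or has distances tending to zero. We thus obtain a convex decomposition $\mathcal D$, with projection $\pi$, for which $B$ and $\operatorname{int}B$ are saturated.

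For each nonempty $S_k$, the decomposition $\mathcal D_{S_k}$ is a copy of $\mathcal D^0$. By Lemmas 5.1(i) and 5.2,
$$\text{no point of }\ \bigcup_k\pi(S_k)\ \text{ is Euclidean in }\mathbb R^3/\mathcal D. \tag{5.1}$$
Put $Z=\pi(B)$. We verify (i) and (ii) for the map $\pi|_B$.

(i) Let $V\subseteq Z$ be nonempty and open, and put $V'=V\cap\pi(\operatorname{int}B)$. Then $\pi^{-1}(V')$ is a nonempty open subset of $\mathbb R^3$, so $H_c^3(\pi^{-1}(V'))\ne0$. Lemma 2.5 gives $\dim V\ge\dim V'\ge3$.

(ii) Suppose that $\beta\subseteq Z$ is a $3$-cell with boundary sphere $\sigma$. Put $A=\pi^{-1}(\beta)$ and $A'=\pi^{-1}(\sigma)$. These sets are compact, and Lemma 2.5 gives $H^2_c(A)=0$ and $H^2_c(A')\cong\mathbb Z$. By Alexander duality, $\mathbb R^3\setminus A$ is connected and $\mathbb R^3\setminus A'$ has exactly two components.

The set $A\setminus A'=\pi^{-1}(\beta\setminus\sigma)$ is connected, because $\pi$ is closed and has connected fibers. Hence the two components of $\mathbb R^3\setminus A'$ are $\mathbb R^3\setminus A$ and $A\setminus A'$. In particular, $A\setminus A'$ is open in $\mathbb R^3$. So $\beta\setminus\sigma$ is open in $\mathbb R^3/\mathcal D$, and all its points are Euclidean. But the nonempty open set $A\setminus A'\subseteq B$ meets some $S_k$, contradicting (5.1). □

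**Theorem 5.4.** *Assume that $\dim Y\ge4$, possibly infinite. Then there is an admissible problem $(F,K)$ with $K\subseteq\ell^2$ and $F$ skew-symmetric such that $W=W(F,K)$ equals $E(F,K)$ and*

*(i) every nonempty open subset of $W$ has dimension $3$;*

*(ii) $W$ contains no $3$-cell;*

*(iii) no nonempty open subset of $W$ is homeomorphic to an open subset of a Pareto set in the sense of Definition 2.2.*

*Proof.* Choose a four-dimensional subspace $Y_0\subseteq Y$ containing $e$. The cone $C\cap Y_0$ is closed and pointed, and its interior in $Y_0$ is $Y_0\cap\operatorname{int}C$. An admissible problem with values in $Y_0$ is therefore admissible as a problem in $Y$, with the same efficient and weakly efficient solutions. So we may assume that $\dim Y=4$.

Since $C$ is closed and pointed, its dual cone has nonempty interior, and $B^*$ is a three-dimensional compact convex set. Apply Lemma 5.3 to $B^*$, and then Theorem 3.3 to the resulting map $B^*\to Z$. We obtain an admissible skew-symmetric problem in $\ell^2$ for which $E(F,K)=W(F,K)$ is homeomorphic to $Z$.

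Assertions (i) and (ii) follow from Lemma 5.3 and Proposition 3.5(i). By Theorem 4.2, every three-dimensional open subset of a Pareto set contains a $3$-cell. This gives (iii). □

Theorems 4.4 and 5.4 together yield the main result.

**Theorem 5.5.** *Let $C$ be a closed, convex, pointed cone with nonempty interior in a normed space $Y\neq\{0\}$. The following statements are equivalent:*

*(i) for every admissible $Y$-valued problem $(F,K)$ in any normed space, $W(F,K)$ is homeomorphic to a Pareto set in the sense of Definition 2.2;*

*(ii) $\dim Y\le3$.*

The wild solution set can also appear inside a continuous family of ordinary ones.

**Corollary 5.6.** *Let $Y=\mathbb R^4$ and $C=\mathbb R^4_+$. There is a jointly continuous family of admissible problems on a fixed compact convex subset of a Hilbert space, indexed by $\alpha\in[-1,1]$, whose efficient solution mapping $E(\cdot)$ has the following properties:*

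*(i) it is continuous in the Hausdorff metric;*

*(ii) $E(\alpha)$ is a $3$-cell for $\alpha\ne0$;*

*(iii) $E(0)$ has properties (i)–(iii) of Theorem 5.4.*

*Proof.* Take $e=(1,1,1,1)$, so that $B^*$ is the simplex spanned by the standard basis $e_1,\dots,e_4$. Let $(F,K)$ be the problem constructed in Theorem 5.4, let $q$ be its scalarized solution map, and let $D$ be the closed Euclidean unit ball of $\mathbb R^4$. On $K\times D$ consider the bifunction with components
$$F_i^\alpha\big((x,u),(y,v)\big)=F_i(x,y)+\|v-\alpha e_i\|^2-\|u-\alpha e_i\|^2.$$
This problem is admissible. It is strictly $C$-convex in $(y,v)$, so its efficient and weakly efficient solutions coincide. Its $f$-solution is $(q(f),\alpha f)$. Hence
$$E(\alpha)=\{(q(f),\alpha f):f\in B^*\},$$
and the three assertions follow. □

**Remark 5.7.** The family in Corollary 5.6 satisfies the continuity, concavity and convexity assumptions of Theorems 3.6 and 4.4 of [19], with their auxiliary space $\Delta$ equal to $\{0\}$. Those assumptions thus allow a solution set to lose all its $3$-cells in the limit while keeping dimension three. By Theorem 4.2, this cannot happen in strictly quasiconvex optimization. By Proposition 3.5(ii), there is no analogue in dimension two.

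**Remark 5.8.** The decision space in Theorem 5.4 is infinite-dimensional, and we do not know whether such an example exists with finitely many decision variables. Theorem 4.2 uses strict quasiconvexity, so we make no claim about the efficient sets of optimization problems whose criteria are merely convex.
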